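# ONE DECOMPOSITION: THE QUILT GAUSSIAN THEOREM FROM A SCALAR PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of the QUILT paper compares three linear classifiers for two Gaussian classes: the centroid optimum, the covariance-corrected optimum, and the first exact-Gram step. This note gives a simpler proof of the full statement. All three classifiers minimize a function of one margin plus a quadratic form, so a single orthogonal decomposition reduces them to one scalar equation. The comparison with Bayes then follows from the ratio of the class densities. The argument needs no vector stationarity equations, Sherman–Morrison identity, Gaussian error formula, or Cauchy–Schwarz inequality. It also explains why the first step and the corrected optimum agree: their objectives differ only in the function of the margin. Both tools are classical. The contribution is to show that they suffice.

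## 1 INTRODUCTION

A continual learner that replaces its examples by class centroids loses their within-class covariance. QUILT (Anonymous, 2026) also stores the exact Gram matrix, so it can use that covariance in its optimization metric or in its objective. Theorem 2 of that paper compares the two uses in a Gaussian model. The metric gives a regularized Fisher direction after one step, but the uncorrected optimum points along the class mean. Correcting the objective restores the Fisher direction at the optimum.

The original proof, in Appendix E.5 of that paper, handles these claims separately. It solves a vector stationarity equation for each optimum and evaluates the step by a rank-one inverse formula. It then computes the Gaussian error of a linear rule and optimizes it through the equality case of Cauchy–Schwarz. The form of the Bayes rule is taken as known.

Two observations replace these calculations. First, the quadratic minimized by the *uncorrected* first step is the *corrected* objective with the logistic loss replaced by a parabola. The three optimization problems therefore have one form and can be solved together. Second, the density comparison that identifies the Bayes rule already shows that every other direction is strictly worse. No error probability has to be computed.

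Section 3 states the reduction and the theorem. Appendix A gives complete proofs, using only the definitions of the QUILT paper and none of its results.

## 2 Problem Setting and Motivation

Let $Y$ be uniform on $\{-1,+1\}$, and let $X\mid Y=y\sim\mathcal N(y\mu,\Sigma)$ have density $p_y$ on $\mathbb R^r$, where $\mu\ne0$ and $\Sigma\succ0$. A classifier $h$ errs at $x$ when the label is $-h(x)$. Its error is therefore

$$\mathcal R(h)=\tfrac12\int p_{-h(x)}(x)\,dx. \tag{1}$$

Write $\mathcal R^\star=\inf_h\mathcal R(h)$ over measurable classifiers, and $h_a(x)=\operatorname{sign}(a^\top x)$, with $\operatorname{sign}(0)=+1$.

With one population centroid per class, QUILT retains $\pm\mu$ and the Gram matrix $G=\Sigma+\mu\mu^\top$. Its readout is $B=(-a/2,a/2)$, without an intercept. For a mean-loss penalty $\bar\lambda>0$, its objective is

$$F_\alpha(a)=\ell(\mu^\top a)+\tfrac18a^\top(\alpha\Sigma+2\bar\lambda I)a,\qquad \ell(m)=\log(1+e^{-m}). \tag{2}$$

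The centroid objective has $\alpha=0$, and the corrected objective has $\alpha=1$. With $A=G/2+\bar\lambda I$, the exact-Gram majorization-minimization (MM) step moves from $a$ to $a+d$, where $d$ minimizes

$$F_\alpha(a)+\nabla F_\alpha(a)^\top d+\tfrac14d^\top Ad. \tag{3}$$

Appendix A.1 checks these formulas against the original matrix notation. Let $a_G^{(1)}$ denote the step from zero with $\alpha=0$.

## 3 Scalar Reduction and Covariance Geometry

### 3.1 What the Three Objectives Share

We have $F_0(0)=\log2$ and $\nabla F_0(0)=-\mu/2$. Substituting $A$ in Equation (3) shows that $a_G^{(1)}$ minimizes

$$q(\mu^\top a)+\tfrac18a^\top(\Sigma+2\bar\lambda I)a,\qquad q(m)=\log2-\tfrac m2+\tfrac{m^2}8. \tag{4}$$

This is $F_1$ with $q$ in place of $\ell$. The rank-one part of $G$ has moved into the scalar function, where no matrix inverse involves it. One statement now covers Equations (2) and (4).

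**Proposition 1 (Scalar reduction).** *Let $M\succ0$, $u=M^{-1}\mu$, and $k=\mu^\top u$. Let $f:\mathbb R\to\mathbb R$ be convex and continuously differentiable, with $f'(0)<0$. Then*

$$f(\mu^\top a)+\tfrac18a^\top Ma$$

*has the unique minimizer $a=tu$, where $t>0$ is the unique solution of $t=-4f'(kt)$.*

Adding to $tu$ a nonzero vector orthogonal to $\mu$ leaves the margin unchanged and raises the penalty. Thus $M$ fixes the direction, and $f$ fixes only the length (Appendix A.2).

### 3.2 The First Step, the Two Optima, and the Bayes Rule

**Theorem 2 (Anonymous, 2026, Theorem 2).** *In the setting of Section 2, put $w=(\Sigma+2\bar\lambda I)^{-1}\mu$ and $\beta=\Sigma^{-1}\mu$. The objectives $F_0$ and $F_1$ have unique minimizers $a_0^\star$ and $a_1^\star$, and the following hold.*

*(a) The vector $a_0^\star$ is a positive multiple of $\mu$, while*

$$a_G^{(1)}=\frac{2}{1+\mu^\top w}\,w,\qquad a_1^\star=cw\quad\text{with }c>0. \tag{5}$$

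*(b) Both vectors in Equation (5) give the classifier $h_w$. Their common direction tends to that of $\beta$ as $\bar\lambda\downarrow0$.*

*(c) The classifier $h_\beta$ attains $\mathcal R^\star$. The centroid classifier $h_{a_0^\star}=h_\mu$, which does not depend on $\bar\lambda$, has strictly larger error exactly when $\mu$ is not an eigenvector of $\Sigma$.*

Part (a) consists of three substitutions in Proposition 1, and part (b) follows by continuity. For part (c), a direction other than $\beta$ chooses the less likely class on a nonempty open set. Appendix A.3 gives the details.

### 3.3 Statistical and computational consequences

The same two tools describe the whole corrected trajectory and recover the consistency claim of the QUILT paper. For the latter, draw $n/2$ independent examples from each class. Let $\widehat b$ be the midpoint of the class means, $\widehat\mu$ half their difference, and $\widehat\Sigma$ the pooled covariance with divisor $n$. For a fixed sum-loss penalty $\lambda_0>0$, the learner centers the data at $\widehat b$ and minimizes Equation (2) with $(\widehat\mu,\widehat\Sigma,\lambda_0/n)$ in place of $(\mu,\Sigma,\bar\lambda)$. It predicts $h_a(x-\widehat b)$.

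**Corollary 3 (Iterates and consistency).** *(a) Started from zero, every subsequent MM iterate for $F_1$ gives the classifier $h_w$. (b) As $n\to\infty$, the error of the corrected sample classifier tends almost surely to $\mathcal R^\star$. The error of the uncorrected one tends almost surely to $\mathcal R(h_\mu)$.*

Each later step changes only the parabola in Equation (4), which gives (a). Part (b) passes to the limit in Equation (1). Appendix A.4 proves both.

## 4 Related work

**Orthogonal decompositions.** Proposition 1 is the one-observation case of the representer argument (Kimeldorf & Wahba, 1971; Schölkopf et al., 2001), in the inner product defined by $M$ and with the sign of the coefficient added. It is proved here directly. The step specific to this note is Equation (4), which lets the same argument handle the MM step and both optima.

**Discriminant directions.** The link between least squares and the discriminant direction goes back to Fisher (1936). Hastie et al. (2009, Exercise 4.2) derive it from the normal equations, and Hastie et al. (1995) treat the penalized case. Beck et al. (2026) obtain Fisher's direction for logit-regularized losses by reducing to the mean and variance of the logit and then optimizing Fisher's criterion. They also observe that the loss affects length and not direction. Their objectives differ from those studied here.

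**Bayes rules and majorization.** The pointwise comparison of densities is the standard proof of Bayes optimality (Welch, 1939; Devroye et al., 1996, Chapter 2). Here it also supplies the strict inequality in Theorem 2. Quadratic majorization of the logistic loss is classical (Böhning & Lindsay, 1988). The corrected objective, Theorem 2, and the consistency statement are due to Anonymous (2026).

## 5 Discussion and limitations

The original proof appears to be the only earlier proof of the full statement, and it is already short. The simplification lies in the number of separate arguments required.

| Claim | Original proof | This proof |
|---|---|---|
| Centroid optimum | Vector stationarity and strong convexity | Proposition 1 |
| Corrected optimum | A second stationarity equation and strong convexity | Proposition 1 |
| First step | Sherman–Morrison identity | Proposition 1 |
| Bayes direction | Taken as known | Density comparison |
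| Strict error gap | Gaussian error formula and equality case of Cauchy–Schwarz | The same comparison |

The proof also shows how little Gaussianity is used. Apart from the first two moments, it needs only that $p_+(x)-p_-(x)$ has the sign of $\beta^\top x$. As is classical, this holds whenever $p_y(x)=g\big((x-y\mu)^\top\Sigma^{-1}(x-y\mu)\big)$ with $g$ strictly decreasing. Theorem 2 therefore holds for all such classes with covariance $\Sigma$, including multivariate Student classes with more than two degrees of freedom.

The explicit finite-sample rate in Corollary 3 of the QUILT paper is a separate result and is not reproved here. The reduction relies on a single margin, so it does not address more classes or several centroids per class.

## Reproducibility statement

Appendix A contains all proofs. No claim depends on numerical computation.

## AI use statement

An AI system produced the arguments and text of this note.

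## References

Anonymous. QUILT: Continual cross-entropy learning from moments and centroids. Under review at ICLR 2027, 2026.

Alon Beck, Yohai Bar-Sinai, and Noam Levi. The implicit bias of logit regularization. arXiv:2602.12039, 2026.

Dankmar Böhning and Bruce G. Lindsay. Monotonicity of quadratic-approximation algorithms. *Annals of the Institute of Statistical Mathematics*, 40(4):641–663, 1988.

Luc Devroye, László Györfi, and Gábor Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

R. A. Fisher. The use of multiple measurements in taxonomic problems. *Annals of Eugenics*, 7(2):179–188, 1936.

Trevor Hastie, Andreas Buja, and Robert Tibshirani. Penalized discriminant analysis. *The Annals of Statistics*, 23(1):73–102, 1995.

Trevor Hastie, Robert Tibshirani, and Jerome Friedman. *The Elements of Statistical Learning*. Springer, second edition, 2009.

George Kimeldorf and Grace Wahba. Some results on Tchebycheffian spline functions. *Journal of Mathematical Analysis and Applications*, 33(1):82–95, 1971.

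Bernhard Schölkopf, Ralf Herbrich, and Alex J. Smola. A generalized representer theorem. In *Conference on Computational Learning Theory*, pp. 416–426, 2001.

B. L. Welch. Note on discriminant functions. *Biometrika*, 31:218–220, 1939.

## A PROOFS AND SUPPLEMENTARY ANALYSIS

Appendices A.2 and A.3 form the proof of Theorem 2. Appendix A.1 only translates notation, and Appendix A.4 treats the consequences.

### A.1 Matrix and vector notation

QUILT's matrix objective is the mean cross-entropy on the centroids plus

$$\tfrac{\bar\lambda}2\|B\|_F^2+\tfrac\alpha4\operatorname{tr}(B_c^\top\Delta B_c).$$

Here $\Delta=G-\mu\mu^\top=\Sigma$, and $B_c$ is $B$ with its mean column subtracted. Write $B=(b-a/2,\,b+a/2)$. Each centroid has loss $\ell(\mu^\top a)$, the squared norm is $2\|b\|^2+\|a\|^2/2$, and the trace is $a^\top\Sigma a/2$. The objective is thus $F_\alpha(a)+\bar\lambda\|b\|^2$.

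For a matrix gradient $\Gamma$, QUILT's increment $D=-A^{-1}\Gamma$ minimizes $\langle\Gamma,D\rangle+\frac12\operatorname{tr}(D^\top AD)$. With $D=(e-d/2,\,e+d/2)$, the last term is $e^\top Ae+\frac14d^\top Ad$. Hence $b$ vanishes at the optimum and stays zero under steps from $b=0$. What remains is Equations (2) and (3).

### A.2 Proof of the scalar reduction

Since $k=\mu^\top M^{-1}\mu>0$, every $a$ is uniquely $tu+z$ with $t\in\mathbb R$ and $\mu^\top z=0$. The cross term $u^\top Mz=\mu^\top z$ vanishes, so

$$f(\mu^\top a)+\tfrac18a^\top Ma=\Big[f(kt)+\tfrac18kt^2\Big]+\tfrac18z^\top Mz .$$

The last term is minimized only at $z=0$. The bracket has derivative $k\big(f'(kt)+t/4\big)$, which is continuous, strictly increasing, negative at zero, and unbounded above. Its only zero is therefore positive and is the unique minimizer of the bracket. □

### A.3 Proof of the Gaussian theorem

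*(a)* Both $\ell$ and $q$ are smooth and convex, with slope $-1/2$ at zero. Apply Proposition 1 to Equations (2) and (4), taking

$$(f,M)=(\ell,\ 2\bar\lambda I),\qquad(\ell,\ \Sigma+2\bar\lambda I),\qquad(q,\ \Sigma+2\bar\lambda I).$$

The unique minimizers $a_0^\star$, $a_1^\star$, and $a_G^{(1)}$ are positive multiples of $\mu$, $w$, and $w$, respectively. In the last case the scalar equation is $t=2-kt$ with $k=\mu^\top w$. Hence $t=2/(1+\mu^\top w)$.

*(b)* Positive scaling does not change $h_a$. By continuity of matrix inversion, $w\to\beta\neq0$ as $\bar\lambda\downarrow0$.

*(c)* Since $p_+(x)/p_-(x)=e^{2\beta^\top x}$, the rule $h_\beta$ minimizes the integrand of Equation (1) at every $x$. It therefore attains $\mathcal R^\star$.

If $\mu$ is an eigenvector of $\Sigma$, then $\beta$ is a positive multiple of $\mu$, and $h_\mu=h_\beta$. Otherwise $\mu$ and $\beta$ are linearly independent, so the open set $\{x:\mu^\top x>0>\beta^\top x\}$ is nonempty. On this set the integrand is $p_-$ for $h_\mu$ and $p_+<p_-$ for $h_\beta$. Thus $\mathcal R(h_\mu)>\mathcal R^\star$. □

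### A.4 Iterates and consistency

**Proof of Corollary 3(a).** Suppose the current iterate has margin $m_0=\mu^\top a\ge0$. As a function of the next iterate, Equation (3) with $\alpha=1$ equals $F_1$ with $\ell$ replaced by

$$f(m)=\ell(m_0)+\ell'(m_0)(m-m_0)+\tfrac18(m-m_0)^2 .$$

Here $f'(0)=\ell'(m_0)-m_0/4<0$. By Proposition 1, the next iterate is a positive multiple of $w$, so its margin is positive. Induction from $a=0$ proves the claim. □

**Proof of Corollary 3(b).** By the strong law, $(\widehat\mu,\widehat\Sigma,\widehat b)\to(\mu,\Sigma,0)$ almost surely. Once $\widehat\mu\ne0$, Proposition 1 gives the corrected direction $(\widehat\Sigma+2\lambda_0I/n)^{-1}\widehat\mu\to\beta$ and the uncorrected direction $\widehat\mu\to\mu$. The two classifiers then converge pointwise to $h_\beta$ and $h_\mu$, each outside a hyperplane. The integrand in Equation (1) is at most $p_++p_-$, so dominated convergence gives both limits. □

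**Convergence to the minimizers.** Theorem 2 concerns minimizers, which the QUILT paper also calls limiting classifiers. For completeness, MM does converge to them. Since $0<\ell''\le1/4$, we have $\frac{\bar\lambda}2I\preceq\nabla^2F_\alpha\preceq\frac12A$ for $\alpha\in\{0,1\}$. In the coordinates $A^{1/2}a$, the step $a\mapsto a-2A^{-1}\nabla F_\alpha(a)$ has the symmetric Jacobian $I-2A^{-1/2}\nabla^2F_\alpha A^{-1/2}$. Its eigenvalues lie in $[0,\,1-\bar\lambda/\|A\|_2]$. The step is therefore a contraction with fixed point $a_\alpha^\star$.
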